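# An extremal types theorem for kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods for conditional extremes assume that the tail of the response is asymptotically the same throughout the smoothing window. Parametric methods postulate a trend in the parameters of an extreme value law. We study which trends can arise as limits. Suppose that the affinely normalized maxima over shrinking covariate windows have a non-degenerate limit. Suppose also that the bandwidth matrices are regularly varying, are comparable for overlapping windows, and give volumes polynomially larger than $1/n$. With no further assumption on the joint distribution, we prove that at almost every covariate value the limit is a generalized extreme value regression model with constant shape. Its log-frequency and its shift are polynomials of degree at most the dimension of the covariate, and this bound is attained. With scalar bandwidths there are exactly two types: an exponential tilt, and a linear shift with negative shape. For continuous, locally uniform limits of conditional quantiles, we obtain the same two types for arbitrary shrinking scalar bandwidths. Such limits exist almost everywhere in every closed-form (o-minimal) model whose conditional laws lie in a max-domain of attraction. As an application, we correct the kernel estimator of intermediate quantiles under a tilt limit.

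**Keywords:** Extreme value statistics, regression, convergence of types, Weibull-type distribution, tangent measure.

## 1 Introduction

Extreme value statistics owes its models to the theorem of Fisher, Tippett and Gnedenko. If normalized sample maxima have a non-degenerate limit, then up to location and scale its distribution function is $\exp(-\lambda_\gamma)$ for some $\gamma\in\mathbb R$, where

$$\lambda_\gamma(y):=(1+\gamma y)_+^{-1/\gamma},\qquad \lambda_0(y):=e^{-y}.$$

See de Haan and Ferreira (2006, Theorem 1.1.3). The mere existence of a limit reduces a non-parametric problem to a parametric one. This paper proves a theorem of that kind when the response $Y$ is observed with a random covariate $X\in\mathbb R^q$.

Our starting point is de Wet *et al.* (2016), who study kernel estimators for conditional survival functions of Weibull-type, $\bar F(y;x)=\exp(-y^{1/\theta(x)}\ell^*(y;x))$ with $\ell^*$ slowly varying. Their Assumption $(\mathcal F)$ requires in particular that the threshold $\omega_n$ and the bandwidth $h_n$ satisfy

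$$\frac{\bar F(\omega_n;x+h_nz)}{\bar F(\omega_n;x)}\to1 \tag{1}$$

uniformly over the window. Conditions to the same effect are usual in local tail estimation, see e.g. Daouia *et al.* (2013).

Weibull-type tails show how easily (1) fails. Take $\ell^*=1$, a smooth $\theta$, and $\alpha_n:=\bar F(\omega_n;x)\to0$. For $1/h_n=\ln(1/\alpha_n)\ln\ln(1/\alpha_n)$, the ratio in (1) tends to $\exp\langle\nabla\ln\theta(x),z\rangle$. When $\alpha_n=0.01$ this bandwidth is about $0.14$, inside the range used in the simulations of de Wet *et al.* (2016). The covariate then survives in the limit, and one would like to know in what other forms it can do so.

At a single point $x$ the possible limits form an infinite-dimensional family. We show that at almost every point they are parametric. Under conditions on the bandwidths alone, any non-degenerate limit of the local maxima has, at almost every $x$, exceedance intensity

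$$e^{P(z)}\lambda_\gamma(y-R(z)),$$

where $z$ is the rescaled covariate and $P$ and $R$ are polynomials of degree at most $q$. Neither continuity in $x$ nor a domain of attraction condition on the conditional laws is assumed. With a scalar bandwidth, one polynomial is linear and the other vanishes.

Trends in extreme value parameters have been used since Davison and Smith (1990), and locally since Davison and Ramesh (2000). They are normally adopted as convenient templates (Coles, 2001, Chapter 6). An exponential trend in the exceedance frequency is postulated by de Haan *et al.* (2015). More general proportional or rescaled tails are assumed by Einmahl *et al.* (2016) and Chen and Zhou (2026).

Two earlier results come closest to a classification. Chernozhukov (2005, Theorem 3.1) derives the form of the covariate effect on a fixed region, assuming linear conditional quantiles and tail equivalence. Heffernan and Resnick (2007) describe the joint limits of $(X,Y)$ for large $Y$ under a single normalization, and find an infinite-dimensional class. We know of no earlier result that derives a parametric regression model from the existence of local limits.

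Our proofs borrow three ideas. The principle that unique tangent objects are homogeneous at almost every point comes from Preiss (1987), Falconer (2002) and Mattila (2005). The study of extremal limits through their affine symmetry groups is developed by Balkema and Embrechts (2007). The passage from a transitive affine group to a unipotent one is a device of affine geometry (Auslander, 1977; Goldman and Hirsch, 1986).

Section 2 classifies the limits of local maxima. Section 3 treats conditional quantiles, the existence of limits, and estimation. Section 4 concludes. All proofs are in the appendix.

## 2 Construction and limit laws

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from an arbitrary distribution on $\mathbb R^q\times\mathbb R$, and let $E\subset\mathbb R^q$. "Almost every" refers to Lebesgue measure, so the exceptional sets have probability zero when $X$ has a density. To each $x\in E$ attach invertible bandwidth matrices $H_n(x)$, and define

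$$M_n(B;x):=\max\{Y_i: X_i\in x+H_n(x)B\},\qquad B\subset\mathbb R^q,$$

with $\max\emptyset=-\infty$. Write $\mathbb B$ for the open unit ball. The first assumption concerns only the bandwidths.

**Assumption $(\mathcal H)$**

(i) $\sup_{x\in E}\|H_n(x)\|\to0$.

(ii) For each $r>0$ there is a constant $J_r$ such that, for all large $n$, $\|H_n(x)^{-1}H_n(x')\|\le J_r$ whenever $x,x'\in E$ and the windows $x+rH_n(x)\mathbb B$ and $x'+rH_n(x')\mathbb B$ intersect.

(iii) For each $x\in E$ there is a matrix $C=C(x)$, with $\operatorname{tr}C<1$ and eigenvalues of non-negative real part, such that $H_n(x)^{-1}H_{\lfloor ns\rfloor}(x)\to s^{-C}$ for all $s>0$.

The trace condition says that $n|\det H_n(x)|$ grows like a power of $n$. The usual choice $H_n(x)=h_nI$ satisfies $(\mathcal H)$ whenever $h_n\to0$ is regularly varying with index $-\kappa$, $0\le\kappa<1/q$.

The second assumption is the hypothesis of the classical theorem.

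**Assumption $(\mathcal L)$** For each $x\in E$ there are $a_n(x)>0$ and $b_n(x)\in\mathbb R$ such that, for every half-open dyadic cube $B$, the variable $(M_n(B;x)-b_n(x))/a_n(x)$ converges in distribution to a real random variable. For at least one $B$ this limit is non-degenerate.

The normalizing constants and the limits need not even be measurable in $x$.

**Theorem 1** *Assume $(\mathcal H)$ and $(\mathcal L)$. For almost every $x\in E$ there are $\gamma\in\mathbb R$ and polynomials $P,R$ of degree at most $q$, with $P(0)=R(0)=0$, such that, for a suitable choice of the normalizing constants,*

$$\mathbb P\big(M_n(B;x)\le b_n(x)+a_n(x)y\big)\to\exp\Big(-\int_Be^{P(z)}\lambda_\gamma(y-R(z))\,dz\Big) \tag{2}$$

*for all $y\in\mathbb R$ and all bounded Borel sets $B$ with non-empty interior and null boundary. Moreover $R=0$ if $\gamma\ge0$, and for all $s>0$,*

$$P(s^{-C}z)=P(z),\qquad R(s^{-C}z)=s^{\gamma(1-\operatorname{tr}C)}R(z). \tag{3}$$

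The shape $\gamma$ may depend on $x$, but it cannot vary across the limiting window.

Suppose the window shrinks polynomially in all directions, so that $s^{-C}\to0$ as $s\to\infty$. Then (3) gives $P=0$. If also $\gamma\ge0$, the limit carries no covariate effect. In that case a window-averaged form of (1) follows, almost everywhere, from the existence of a limit.

For scalar bandwidths the list of limits can be given in full.

**Theorem 2** *(i) Assume $(\mathcal H)$ and $(\mathcal L)$ with $H_n(x)=h_n(x)I$, $h_n(x)>0$, so that $C=\kappa I$. For almost every $x\in E$ the integrand in (2) is of one of the following types.*

- ***Tilt:*** *$e^{\langle c,z\rangle}\lambda_\gamma(y)$, with $\gamma\in\mathbb R$ and $c\in\mathbb R^q$. Here $c\ne0$ requires $\kappa=0$.*
- ***Shift:*** *$\lambda_\gamma(y-\langle c,z\rangle)$, with $\gamma<0$ and $c\ne0$. This requires $\kappa=|\gamma|/(1+q|\gamma|)$.*

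*(ii) Each of these limits occurs at every point of an open cube, for some distribution and some scalar bandwidth that satisfies $(\mathcal H)$ and does not depend on $x$.*

*(iii) With matrix bandwidths satisfying $(\mathcal H)$, each of $\deg P=q$ and $\deg R=q$ can occur at every point of an open cube.*

Put $D_\gamma(t):=(t^\gamma-1)/\gamma$ and $D_0(t):=\ln t$. In terms of the usual location $\mu$ and scale $\sigma$, the two types are

$$\text{tilt: }\ \mu(z)=D_\gamma(e^{\langle c,z\rangle}),\ \ \sigma(z)=e^{\gamma\langle c,z\rangle};\qquad\text{shift: }\ \mu(z)=\langle c,z\rangle,\ \ \sigma(z)=1.$$

A local linear fit of location, scale and shape has $3q$ slopes, whereas each limit type has only $q$. In the Gumbel case the tilt is a linear trend in location. For $\gamma>0$, a trend in location with constant scale is impossible outside a null set. The two types resemble the "scale" and "shift" fits used in climate attribution for precipitation and temperature, respectively (Philip *et al.*, 2020).

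The null set cannot be removed. The proof of Theorem 2 shows that, at a single point, $P$ can be any continuous function that is positively homogeneous of degree one.

## 3 Upper extreme conditional quantiles

Assumption $(\mathcal L)$ involves only averages over windows. We now turn to the conditional distribution functions $F(\cdot;x)$ themselves, given for $x$ in an open set containing $E$. Let $Q(\cdot;x)$ be the conditional quantile function and $U(t;x):=Q(1-1/t;x)$.

**Assumption $(\mathcal U)$** For each $x\in E$ there are positive functions $a(t;x)$ and $h(t;x)\to0$ such that, as $t\to\infty$,

$$\Psi^x_t(s,z):=\frac{U(ts;x+h(t;x)z)-U(t;x)}{a(t;x)}\to\Psi^x(s,z) \tag{4}$$

locally uniformly on $(0,\infty)\times\mathbb R^q$. The limit is continuous, and it is non-constant in $s$ for every $z$.

Condition (1) corresponds to a limit that is free of $z$. Under $(\mathcal U)$, no condition like $(\mathcal H)$ is needed, and regular variation of the bandwidth becomes a conclusion.

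**Theorem 3** *Assume $(\mathcal U)$. For almost every $x\in E$, after multiplying $a(\cdot;x)$ by a constant, either*

$$\Psi^x(s,z)=D_\gamma(se^{\langle c,z\rangle})\quad\text{(tilt)},\qquad\text{or}\qquad\Psi^x(s,z)=D_\gamma(s)+\langle c,z\rangle,\ \ \gamma<0\quad\text{(shift)},$$

*where $\gamma$ is the extreme value index of $F(\cdot;x)$. If $c\neq0$, then $h(ts;x)/h(t;x)$ tends to $1$ for the tilt and to $s^\gamma$ for the shift.*

These limits exist in a wide class of models. We say that $F$ is of *closed form* if $(y,x)\mapsto F(y;x)$ is definable in an o-minimal expansion of the real exponential field. This covers all finite expressions built from algebraic operations, $\exp$, $\ln$, the normal distribution function, analytic functions restricted to compact boxes, and case distinctions (van den Dries, 1998; Speissegger, 1999). The strict and extended Weibull models simulated by de Wet *et al.* (2016) are examples.

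**Theorem 4** *Let $F$ be of closed form for $x$ in an open set, and let every $F(\cdot;x)$ belong to a max-domain of attraction. Then at almost every $x$ in this set one of the following holds:*

*(i) (4) holds with limit $D_\gamma(s)$ for every bandwidth $h(t)\to0$;*

*(ii) (4) holds for some $h(t;x)\to0$, with a tilt or shift limit in which $|c|=1$.*

The classification makes it possible to estimate quantiles when (1) fails. Let $K$ be a bounded, symmetric density with compact support. Put $Z_i:=(X_i-x)/h_n$ and

$$\hat S_n(y,u):=\frac{\sum_{i=1}^nK(Z_i)e^{-\langle u,Z_i\rangle}\mathbf 1\{Y_i>y\}}{\sum_{i=1}^nK(Z_i)},\qquad u\in\mathbb R^q.$$

The usual kernel quantile estimator and our corrected version are

$$\hat Q_n:=\inf\{y:\hat S_n(y,0)\le\alpha_n\},\qquad \tilde Q_n:=\inf\Big\{y:\inf_{u}\hat S_n(y,u)\le\alpha_n\Big\}.$$

The correction is in the spirit of local log-linear density estimation (Loader, 1996). Write $m_K(u):=\int K(z)e^{\langle u,z\rangle}dz$.

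**Theorem 5** *Let $X$ have a density $g$ that is continuous and positive at $x$, and let (4) hold at $x$ with a tilt limit. If $\alpha_n\to0$, $h_n=h(1/\alpha_n;x)$ and $nh_n^q\alpha_n\to\infty$, then*

$$\frac{\bar F(\hat Q_n;x)}{\alpha_n}\xrightarrow{\mathbb P}\frac1{m_K(c)},\qquad\frac{\bar F(\tilde Q_n;x)}{\alpha_n}\xrightarrow{\mathbb P}1.$$

Since $m_K(c)>1$ for $c\ne0$, the usual estimator then has the wrong exceedance probability. Under $(\mathcal U)$, an unbounded conditional distribution has $\gamma\ge0$, so by Theorem 3 the tilt is almost everywhere the only possibility. For Weibull-type and Pareto-type tails, this single correction therefore covers every limit allowed by $(\mathcal U)$, outside a null set.

## 4 Conclusion

Under $(\mathcal H)$, the existence of local limits forces a parametric regression model for extremes at almost every covariate value. With scalar bandwidths the list of models is complete. With matrix bandwidths we have obtained their form and the sharp degree, but we have not determined exactly which pairs $(P,R)$ occur. Rates of convergence for estimators under these limits would need second order conditions and are not studied here.

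## Appendix

For a finite measure $\nu$ on $\mathbb R^q\times\mathbb R$, write $\nu(B,y):=\nu(B\times(y,\infty))$. Define $\nu_n^x$ by

$$\nu_n^x(B,y):=n\,\mathbb P\big(X\in x+H_n(x)B,\ Y>b_n(x)+a_n(x)y\big).$$

Let $G=(G_B)$ be a family of distribution functions on $\mathbb R$, indexed by the dyadic cubes and not all degenerate. We say that $\nu_k$ *converges to* $G$ if $e^{-\nu_k(B,y)}\to G_B(y)$ for all $B$ and all continuity points $y$ of $G_B$. The probability in (2) equals $(1-\nu_n^x(B,y)/n)^n$, so $(\mathcal L)$ says that $\nu_n^x$ converges to such a family $G^x$.

If $\nu_k$ converges to $G$, then for every cube $B$,

$$\lim_{y\to\infty}\limsup_k\nu_k(B,y)=0,\qquad\lim_{y\to-\infty}\liminf_k\nu_k(B,y)=\infty. \tag{5}$$

Let $\Omega$ be the set of $(z,y)$ such that $\limsup_k\nu_k(O,y')<\infty$ for some neighborhood $O$ of $z$ and some $y'<y$. Equivalently, for some $y'<y$, we have $G_B(y')>0$ for all cubes $B$ of some generation whose closure contains $z$. Thus $\Omega$ depends only on $G$. It is open and has the form $\{y>l(z)\}$, with $l:\mathbb R^q\to[-\infty,\infty)$ upper semicontinuous.

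Consider a box $B\times(y,y']$ with closure in $\Omega$, where $y,y'$ are continuity points of all the $G_B$. Its mass under $\nu_k$ tends to $\ln G_B(y')-\ln G_B(y)$. By uniform approximation with step functions, $\nu_k$ converges vaguely on $\Omega$ to a Radon measure $\Lambda$ that depends only on $G$.

Let $\phi(z)=Az+z_0$ with $A$ invertible, let $\psi(y)=\alpha y+\beta$ with $\alpha>0$, and put $\chi=\phi\times\psi$. Write $\nu\circ\chi$ for the measure $\nu(\chi(\cdot))$. We call $(\phi,\psi,m)$, with $m>0$, a *symmetry* of $G$ if $\chi\Omega=\Omega$ and $\Lambda\circ\chi=m\Lambda$. The symmetries form a group $\mathcal S$.

The first lemma is a convergence of types result.

**Lemma 1** *Suppose that $\nu_k$ and $\nu_k':=m_k^{-1}\nu_k\circ(\phi_k\times\psi_k)$ both converge to $G$, that $m_k\to m>0$, and that $\phi_k\to\phi$ with $\phi$ invertible. Then $(\phi,\psi,m)\in\mathcal S$ for some $\psi$.*

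**Proof of Lemma 1**

Choose a cube $B$ and continuity points $y_1<y_2$ with

$$0<G_B(y_1)\le G_B(y_2)<1. \tag{6}$$

Then $\nu_k(\phi_kB,\psi_k(y_j))=m_k\nu'_k(B,y_j)$ has a limit in $(0,\infty)$ for $j=1,2$. For large $k$, the set $\phi_kB$ contains a fixed cube and lies in a fixed finite union of cubes. By (5), both sequences $\psi_k(y_j)$ are bounded, hence so are $\alpha_k$ and $\beta_k$. Exchanging the roles of $\nu_k$ and $\nu_k'$ bounds $1/\alpha_k$. Along a subsequence, $\psi_k\to\psi$ with $\alpha>0$.

The definition of $\Omega$, applied to the two sequences, shows that $p\in\Omega$ if and only if $\chi p\in\Omega$. For $f\in C_c(\Omega)$, the functions $f\circ\chi_k^{-1}$ converge uniformly to $f\circ\chi^{-1}$, and their supports eventually lie in a fixed compact subset of $\Omega$. Passing to the limit in $m_k\int f\,d\nu_k'=\int f\circ\chi_k^{-1}d\nu_k$ gives $m\Lambda=\Lambda\circ\chi$. $\square$

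The next lemma replaces Lebesgue's density theorem, which is not available for general families of ellipsoids.

**Lemma 2** *Assume $(\mathcal H)$ and let $E'\subset E$ be arbitrary. For almost every $x\in E'$ and every non-empty open set $O$, the set $x+H_n(x)O$ meets $E'$ for infinitely many $n$.*

**Proof of Lemma 2**

Fix an open ball $O\subset r\mathbb B$ with rational center and radius, and an integer $n_0$. It suffices to show that

$$E'':=\{x\in E':|x|\le n_0,\ (x+H_n(x)O)\cap E'=\emptyset\text{ for all }n\ge n_0\}$$

is null. For large $n$, take a maximal disjoint subfamily of the open windows $x+rH_n(x)\mathbb B$, $x\in E''$. It is countable; call its centers $x_j$. The window of any $x\in E''$ meets that of some $x_j$, so $|H_n(x_j)^{-1}(x-x_j)|\le r(1+J_r)$. Hence the outer measure of $E''$ is at most a constant, independent of $n$, times $\sum_j|x_j+H_n(x_j)O|$.

The sets in this sum are disjoint and open. They miss $E''$, and therefore also its compact closure. They lie within distance $r\sup_E\|H_n\|$ of that closure. Their total measure thus tends to zero as $n\to\infty$. $\square$

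**Lemma 3** *Assume $(\mathcal H)$ and $(\mathcal L)$. For almost every $x\in E$, the family $G^x$ has*

*(a) for every $z\in\mathbb R^q$, a symmetry with $\phi(0)=z$, in which $A$ is a positive multiple of $I$ if the bandwidths are scalar;*

*(b) for every $s>0$, a symmetry $(s^{-C},\psi_s,1/s)$.*

**Proof of Lemma 3**

Enumerate the cubes as $B_i$. On families of right-continuous non-decreasing functions with values in $[0,1]$, use the metric

$$d(G,G'):=\sum_i2^{-i}\int|G_{B_i}(y)-G'_{B_i}(y)|e^{-|y|}dy.$$

It is separable and metrizes convergence at continuity points. Let $(G^{(j)})$ be a dense sequence, put $G_n^x:=(e^{-\nu_n^x(B,\cdot)})_B$, and define

$$E_{k,j,n_0}:=\{x\in E:d(G_n^x,G^{(j)})<1/k\text{ for all }n\ge n_0\}.$$

For each $k$ these sets cover $E$. Discard the countably many null sets that Lemma 2 assigns to them.

Fix a remaining $x$ and a point $z$. For each $k$, choose a set $E_{k,j,n_0}$ containing $x$. By Lemma 2 it contains a point $x_k=x+H_{n_k}(x)z_k$ with $n_k\ge\max(k,n_0)$ and $|z_k-z|<1/k$. Then $d(G_{n_k}^{x_k},G^x)\le2/k$, so $\nu_{n_k}^{x_k}$ and $\nu_{n_k}^x$ both converge to $G^x$. Moreover $\nu_{n_k}^{x_k}=\nu_{n_k}^x\circ(\phi_k\times\psi_k)$ for some $\psi_k$, with

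$$\phi_k(u)=z_k+H_{n_k}(x)^{-1}H_{n_k}(x_k)u.$$

By $(\mathcal H)$(ii), these matrices and their inverses are bounded. Lemma 1, applied along a subsequence, gives (a).

For (b), note that $\nu^x_{\lfloor ns\rfloor}=(\lfloor ns\rfloor/n)\,\nu_n^x\circ(\phi_n\times\psi_n)$ with $\phi_n=H_n(x)^{-1}H_{\lfloor ns\rfloor}(x)\to s^{-C}$, and apply Lemma 1. $\square$

From now on $\tau:=1-\operatorname{tr}C>0$.

**Lemma 4** *Suppose that $G$ satisfies (a) and (b). Then $\Lambda(dz,dy)=dz\,\Lambda_z(dy)$, where for every $z$ the function $\exp(-\Lambda_z(y,\infty))$ is a generalized extreme value distribution function with lower endpoint $l(z)$. Its shape $\gamma$ does not depend on $z$. For every symmetry and all $(z,y)\in\Omega$,*

$$\Lambda_{\phi(z)}(\psi(y),\infty)=\frac m{|\det A|}\Lambda_z(y,\infty). \tag{7}$$

**Proof of Lemma 4**

Call $z$ *regular* if there is a Radon measure $\Lambda_z$ on $(l(z),\infty)$ such that

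$$\frac1{|rW|}\int\mathbf 1\{u\in z+rW\}f(y)\,\Lambda(du,dy)\to\int f\,d\Lambda_z\qquad(r\downarrow0)$$

for every centered open ellipsoid $W$ and every $f\in C_c((l(z),\infty))$.

Let $O$ be a rational box and $f\ge0$ a compactly supported piecewise linear function with rational nodes and values, such that $\bar O\times\operatorname{supp}f\subset\Omega$. Then $\Lambda^f(du):=\int f(y)\Lambda(du,dy)$ is a finite measure on $O$. Apply Lebesgue's differentiation theorem (Folland, 1999, Theorem 3.22) to these countably many measures. By uniform approximation of general $f$, almost every $z$ is regular.

Affine maps send ellipsoids to ellipsoids. So if $z$ is regular and $(\phi,\psi,m)\in\mathcal S$, then $\phi(z)$ is regular and (7) holds. By (a), every point is regular. Each $\Lambda^f$ thus has a finite derivative everywhere. A singular measure has infinite derivative almost everywhere with respect to itself (Rudin, 1987, Theorem 7.15), so $\Lambda^f$ has no singular part. This proves $\Lambda(dz,dy)=dz\,\Lambda_z(dy)$.

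If $\bar O\times\{y\}\subset\Omega$, then $\Lambda(O\times(y,\infty))\le\liminf_k\nu_k(O,y)<\infty$. Hence $\Lambda_z(y,\infty)<\infty$ for all $y>l(z)$, first for almost every $z$, and then for every $z$ by (7).

Next we show that $\Lambda\neq0$. Since $l\circ\phi=\psi\circ l$, either $l\equiv-\infty$ or $l$ is finite everywhere. A finite upper semicontinuous function has a continuity point, so in the second case $l$ is continuous by (a). With $B,y_1,y_2$ as in (6), we have $l\le y_1$ in the interior of $B$, hence on $\bar B$. Thus $\bar B\times[y_2,\infty)\subset\Omega$. Vague convergence and (5) give this set a mass of at least $-\ln G_B(y_2)>0$. By (7), no $\Lambda_z$ vanishes.

By (b) and (7), the function $T(y):=\Lambda_0(y,\infty)$ satisfies

$$T(\psi_s(y))=s^{-\tau}T(y),\qquad s>0. \tag{8}$$

So $T$ is unbounded. Therefore $e^{-T}$, extended by zero on $(-\infty,l(0)]$, is a non-degenerate distribution function. By (8) it is max-stable, hence a generalized extreme value law. By (a) and (7), the law at any other $z$ is a positive power of an affine transform of this one, and so has the same shape. $\square$

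The last ingredient is algebraic. We use the theorem of Mostow (1956): a real linear algebraic group is the semidirect product of a normal unipotent algebraic subgroup and a completely reducible subgroup. We also use that the orbit maps of a transitive Lie group action are submersions (Lee, 2013, Theorem 7.25).

**Lemma 5** *Let $f:\mathbb R^q\to\mathbb R$ be smooth. Suppose that the group $\Gamma$ of invertible affine maps $\phi$ for which $f\circ\phi-f$ is constant acts transitively on $\mathbb R^q$. Then $f$ is a polynomial of degree at most $q$.*

**Proof of Lemma 5**

The group $\Gamma$ is closed, hence a Lie group. Its Lie algebra consists of affine vector fields $v$ for which $\langle v,\nabla f\rangle$ is constant. By transitivity, $q$ of these fields are independent at $0$. Cramer's rule gives $\Delta\nabla f=\Pi$, where $\Delta$ is a non-zero polynomial and $\Pi$ is a vector of polynomials. Thus $\phi\in\Gamma$ if and only if

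$$\Delta\cdot A^\top(\Pi\circ\phi)=(\Delta\circ\phi)\cdot\Pi.$$

This is a system of polynomial equations in the coefficients of $\phi$. So $\Gamma$, acting on vectors $(z,1)$, is an algebraic subgroup of $GL_{q+1}(\mathbb R)$.

Write $\Gamma=\mathcal N\mathcal M$ with $\mathcal N$ unipotent and $\mathcal M$ completely reducible. The hyperplane $\mathbb R^q\times\{0\}$ has an $\mathcal M$-invariant complement, so $\mathcal M$ fixes a point of $\mathbb R^q$. Hence $\mathcal N$ is transitive.

The group $\mathcal N$ acts unipotently on its Lie algebra. By Kolchin's triangularization theorem, this algebra has a basis $w_1,\dots,w_d$ with

$$\phi_*w_j-w_j\in\operatorname{span}(w_1,\dots,w_{j-1}),\qquad\phi\in\mathcal N.$$

Put $V_j(z):=\operatorname{span}(w_1(z),\dots,w_j(z))$. Then $AV_j(z)=V_j(\phi(z))$, so $\dim V_j(z)$ does not depend on $z$. By transitivity $V_d(z)=\mathbb R^q$.

Let $j_1<\dots<j_q$ be the indices at which the dimension increases. The vectors $w_{j_i}(z)$ form a basis for every $z$. Moreover, $Aw_{j_i}(z)-w_{j_i}(\phi(z))$ lies in the span of the $w_{j_k}(\phi(z))$ with $k<i$. As $\det A=1$, the function $\det(w_{j_1},\dots,w_{j_q})$ is $\mathcal N$-invariant, hence a non-zero constant. Cramer's rule with these $q$ affine fields shows that $\nabla f$ is polynomial of degree at most $q-1$. $\square$

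**Proof of Theorem 1**

Fix $x$ as in Lemma 3. By Lemma 4 we can change the normalizing constants so that $\Lambda_0(y,\infty)=\lambda_\gamma(y)$. By (8), $\psi_s$ then has slope $s^{\gamma\tau}$, and $\psi_s(y)=y+\tau\ln s$ if $\gamma=0$. There are unique functions $P,R,S$, vanishing at $0$, with

$$\Lambda_z(y,\infty)=\begin{cases}e^{P(z)}\lambda_\gamma(y-R(z)),&\gamma\ne0,\\ \exp\big(P(z)-e^{S(z)}y\big),&\gamma=0.\end{cases}$$

With $\zeta:=\ln(m/|\det A|)$, relation (7) becomes

$$P\circ\phi=P+\zeta+\gamma^{-1}\ln\alpha,\qquad R\circ\phi=\alpha R+\beta+(1-\alpha)/\gamma\qquad(\gamma\ne0), \tag{9}$$

$$S\circ\phi=S-\ln\alpha,\qquad P\circ\phi=P+\zeta+(\beta/\alpha)e^S\qquad(\gamma=0). \tag{10}$$

The group $\mathcal S$ is closed. Indeed, suppose that symmetries $\chi_k$ converge to an invertible $\chi$, and let $p\in\Omega$. Then $\chi_k^{-1}\chi p\in\Omega$ eventually, so $\chi p\in\Omega$. The same holds for $\chi^{-1}$, and the identity for $\Lambda$ passes to the limit. So $\mathcal S$ is a Lie group acting transitively on $\mathbb R^q$, and the map $(\phi,\psi,m)\mapsto\phi(0)$ has smooth local sections. Evaluating (9) and (10) at $0$ shows that $P$, $R$ and $S$ are smooth.

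*Case $\gamma\neq0$.* By (9), Lemma 5 applies to $P$. Given $z$, take a symmetry with $\phi(0)=z$. Compose it on the right with the symmetry in (b) for which $s^{\gamma\tau}=1/\alpha$. The result still sends $0$ to $z$ and has slope one in $y$. So Lemma 5 also applies to $R$.

Applying (9) to the symmetries in (b), and finding the constants at $z=0$, gives (3). By $(\mathcal H)$(iii), $\|s^{-C}\|=O((\ln s)^q)$ as $s\to\infty$. Since $R$ is a polynomial, (3) forces $R=0$ when $\gamma>0$.

*Case $\gamma=0$.* By (10) and Lemma 5, $S$ is a polynomial. Differentiating (10) along a one-parameter subgroup of $\mathcal S$ gives

$$\langle v(z),\nabla P(z)\rangle-\dot\beta\,e^{S(z)}=\dot\zeta,$$

where $v$ is an affine vector field and $\dot\beta,\dot\zeta$ are constants. Take $q$ subgroups whose vectors $v(0)$ are independent. Take also the subgroup in (b), for which $v(0)=0$ and $\dot\beta=\tau\ne0$. We obtain $q+1$ linear equations for $(\nabla P,e^S)$, with polynomial coefficients and a determinant that does not vanish at $0$.

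Hence $e^S$ is rational on every line through $0$. On such a line the polynomial $S$ grows at most logarithmically, so it is constant. Thus $S=0$. Now (10) says that $P\circ\phi-P$ is constant, and Lemma 5 applies to $P$. We put $R=0$, and (3) follows as before.

In both cases $l$ is constant: it equals $-1/\gamma$ if $\gamma>0$, and $-\infty$ otherwise. Also $\Lambda$ has a density. Vague convergence and (5) give $\nu_n^x(B,y)\to\Lambda(B\times(y,\infty))$ for $y>l$ and all $B$ as in the theorem. For $y\le l$, monotonicity gives $\nu_n^x(B,y)\to\infty$. This proves (2). $\square$

Theorems 2 and 3 both use the following observation.

**Lemma 6** *Let $f:\mathbb R^q\to\mathbb R$ be continuous. Suppose that for every $z_0$ there is $r>0$ with $f(z_0+rz)=f(z_0)+f(z)$ for all $z$. Then $f$ is linear.*

**Proof of Lemma 6**

Clearly $f(0)=0$. If $r=1$ for every $z_0$, then $f$ is additive and hence linear. If $r\ne1$ for some $z_0$, evaluation at the fixed point of $z\mapsto z_0+rz$ gives $f(z_0)=0$. Then $f$ is invariant under this map and its inverse. One of them is a strict contraction, so $f$ is constant, and $f=0$. $\square$

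**Proof of Theorem 2**

(i) The symmetries in Lemma 3, and the compositions used for $R$ above, have positive scalar linear parts. By Lemma 6, $P$ and $R$ are linear. By (3), $P\ne0$ implies $\kappa=0$. Likewise $R\ne0$ implies $\gamma<0$ and $\kappa=|\gamma|(1-q\kappa)$, that is, $\kappa=|\gamma|/(1+q|\gamma|)>0$. So $P$ and $R$ cannot both be non-zero.

(ii) and (iii). Let $X$ be uniform on $E=(-1/2,1/2)^q$. We use two constructions with

$$f(x+H_n(x)z)=f(x)+\epsilon_nf(z),\qquad\det H_n(x)=\epsilon_n^p. \tag{11}$$

The first is $f(z)=\langle c,z\rangle$, $H_n=\epsilon_nI$ and $p=q$.

For the second, identify $x$ with $1+x_1u+\dots+x_qu^q$ modulo $u^{q+1}$. Multiplication is a group law of the form $x*z=x+L_xz$, where $L_x$ is unitriangular and $L_{x*z}=L_xL_z$. The map $\delta_\epsilon:=\operatorname{diag}(\epsilon^{1/q},\epsilon^{2/q},\dots,\epsilon)$ is an automorphism. Let $f(x)$ be the coefficient of $u^q$ in $\ln(1+x_1u+\dots+x_qu^q)$. Up to sign, this is the Cayley polynomial of Eastwood and Ezhov (2006). It has degree $q$ and satisfies $f(x*\delta_\epsilon z)=f(x)+\epsilon f(z)$. So (11) holds with $H_n(x)=L_x\delta_{\epsilon_n}$ and $p=(q+1)/2$. If two windows intersect, then $x'=x*\delta_{\epsilon_n}w$ with $w$ bounded in terms of $r$, and $H_n(x)^{-1}H_n(x')=L_w$. This verifies $(\mathcal H)$(ii).

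To obtain $P=f$, take $\epsilon_n=(\ln n)^{-1/2}$, so that $(\mathcal H)$ holds with $C=0$. Let $Y=D_\gamma(e^W)$, where

$$\mathbb P(W>w\mid X=x)=\exp\big(-w+f(x)\sqrt w\big)$$

for $w$ above a large constant. Define $w_n\sim\ln n$ by $n\epsilon_n^p\,\mathbb P(W>w_n\mid X=x)=1$. By (11),

$$n\epsilon_n^p\,\mathbb P\big(W>w_n+w\mid X=x+H_n(x)z\big)\to e^{f(z)-w}$$

locally uniformly. With $a_n=e^{\gamma w_n}$ and $b_n=D_\gamma(e^{w_n})$, we have $(Y-b_n)/a_n=D_\gamma(e^{W-w_n})$. The limit intensity is therefore $e^{f(z)}\lambda_\gamma(y)$. At the single point $x=0$, with $H_n=\epsilon_nI$, this calculation holds for every continuous $f$ that is positively homogeneous of degree one.

To obtain $R=f$, let $\gamma<0$ and $Y=f(X)+D_\gamma(e^W)$, with $W$ standard exponential and independent of $X$. Take $\epsilon_n=n^{-|\gamma|/(1+p|\gamma|)}$. Then $(\mathcal H)$ holds, and $t_n:=n\epsilon_n^p$ satisfies $t_n^\gamma=\epsilon_n$. Put $a_n=\epsilon_n$ and $b_n=f(x)+D_\gamma(t_n)$. Given $X=x+H_n(x)z$, we have $(Y-b_n)/a_n=f(z)+D_\gamma(e^W/t_n)$. The limit intensity is $\lambda_\gamma(y-f(z))$. $\square$

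**Proof of Theorem 3**

By the classical theory (de Haan and Ferreira, 2006, Section 1.1), we may rescale $a(\cdot;x)$ so that $\Psi^x(s,0)=D_\gamma(s)$.

Form countably many sets as in the proof of Lemma 3. Now use $\Psi_t^x$, a metric for locally uniform convergence, and a dense sequence of continuous functions. Almost every point $x$ of any set $E'$ is a density point of the closure of $E'$. At such a point, $\operatorname{dist}(x+hz_0,E')=o(h)$ for every $z_0$.

Consequently, for almost every $x$ and every $z_0$, there are $t_k\to\infty$ and $x_k=x+h(t_k;x)z_k\in E$ such that $z_k\to z_0$ and $\Psi_{t_k}^{x_k}\to\Psi:=\Psi^x$ locally uniformly. If $\Psi$ does not depend on $z$, it is a tilt with $c=0$. Assume that it does depend on $z$.

With $r_k:=h(t_k;x_k)/h(t_k;x)$ and $\alpha_k:=a(t_k;x_k)/a(t_k;x)$, we have

$$\Psi^x_{t_k}(s,z_k+r_kz)=\Psi_{t_k}^x(1,z_k)+\alpha_k\Psi_{t_k}^{x_k}(s,z).$$

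Taking $z=0$ shows that $\alpha_k$ has a finite limit $\sigma(z_0)$, and that

$$\Psi(s,z_0)=\mu(z_0)+\sigma(z_0)D_\gamma(s),\qquad\mu:=\Psi(1,\cdot).$$

By $(\mathcal U)$, $\mu$ and $\sigma$ are continuous and $\sigma>0$. If $r_k\to0$ along a subsequence, the identity above makes $\Psi$ free of $z$. The same follows if $r_k\to\infty$, after replacing $z$ by $z/r_k$. So $r_k$ has a limit point $r\in(0,\infty)$, and

$$\sigma(z_0+rz)=\sigma(z_0)\sigma(z),\qquad\mu(z_0+rz)=\mu(z_0)+\sigma(z_0)\mu(z). \tag{12}$$

Next fix $u>0$, $u\ne1$, and put $r_t:=h(tu;x)/h(t;x)$. Then

$$\Psi_t^x(us,r_tz)=\Psi_t^x(u,0)+\frac{a(tu;x)}{a(t;x)}\Psi^x_{tu}(s,z).$$

Taking $z=0$ shows that the ratio tends to $u^\gamma$. As before, every limit point $r$ of $r_t$ lies in $(0,\infty)$. Since $D_\gamma(us)=D_\gamma(u)+u^\gamma D_\gamma(s)$, it satisfies

$$\sigma(rz)=\sigma(z),\qquad\mu(rz)+(\sigma(z)-1)D_\gamma(u)=u^\gamma\mu(z). \tag{13}$$

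By (12) and Lemma 6, $\ln\sigma$ is linear. If it is non-zero, (13) gives $r=1$ and $\sigma=1+\gamma\mu$. Thus $\gamma\ne0$, and $\Psi$ is a tilt.

If $\sigma\equiv1$, then (12) and Lemma 6 give $\mu(z)=\langle c,z\rangle$ with $c\neq0$, and (13) gives $r=u^\gamma$. As $h(t;x)\to0$, this forces $\gamma\le0$. The limit is a shift if $\gamma<0$ and a tilt if $\gamma=0$.

In each case the limit point $r$ is unique, which proves the statement about $h$. $\square$

**Proof of Theorem 4**

We use the following facts on o-minimal structures (van den Dries, 1998, Chapters 3, 4 and 7). A definable function on an open set is $C^3$ outside a definable set of smaller dimension. The frontier $\bar T\setminus T$ of a non-empty definable set $T$ has smaller dimension than $T$. Dimension is additive over fibers. Definable subsets of $\mathbb R^q$ of dimension less than $q$, which include all boundaries of definable sets, are null.

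Let $f(v,x)$, $v>0$, be definable. We claim that for almost every $x$:

$(*)$ $f$ is $C^3$ on $(v_0,\infty)\times O$ for some $v_0$ and some ball $O$ around $x$, and $f(v,x')$ has a limit in $[-\infty,\infty]$ as $(v,x')\to(\infty,x)$.

To see this, use the coordinate $1/v$ and replace $f$ by $f/\sqrt{1+f^2}$. The non-smooth set has dimension at most $q$, so its frontier contains $(0,x)$ only for a null set of $x$. The frontier of the graph has dimension at most $q$, so its fiber over $(0,x)$ is finite for almost every $x$. This fiber is the set of cluster values, which is an interval by continuity. Hence it is a single point.

Only finitely many definable functions occur below; we extend each by zero where it is undefined. Fix an $x$ at which all of them satisfy $(*)$. We also require that $x$ is not on the boundary of any of the definable sets on which one of them tends to $0$, $+\infty$ or $-\infty$ as $v\to\infty$. Limits are taken as $(v,x')\to(\infty,x)$, and $\nabla$ acts on $x'$. Two rules hold at such a point.

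- If $f$ has a finite limit, so does $\nabla f$. Otherwise some partial derivative would have constant sign and diverge on a whole neighborhood of $x$. Fatou's lemma along a segment would then contradict the boundedness of $f$.
- If $f\to0$, then $\nabla f\to0$. Otherwise the increment of $f$ along a fixed short segment would stay away from zero, although $f$ tends to zero at both ends.

Put $V(v,x):=U(e^v;x)$ and $a:=\partial_vV$. The definable non-decreasing function $V(\cdot,x)$ is not eventually constant, so $a(v,x)>0$ eventually. Applying $(*)$ to $\mathbf 1\{a>0\}$ gives $a>0$ near $(\infty,x)$. The domain of attraction condition gives

$$\frac{V(v+2,x)-V(v+1,x)}{V(v+1,x)-V(v,x)}\to e^\gamma,$$

so the limit of $\partial_v\ln a$ must be $\gamma$. By integration,

$$\frac{V(v+w,x')-V(v,x')}{a(v,x')}\to D_\gamma(e^w) \tag{14}$$

locally uniformly in $w$. By the first rule, $\partial_v\nabla\ln a$ has a finite limit. Hence $|\nabla\ln a(v,x)|=O(v)$.

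Suppose first that $|\nabla V|/a$ has a finite limit, so that $|\nabla V|\le J\,\partial_vV$ near $(\infty,x)$ for some $J$. Then $V(v+w,x+hz)$ lies between the two values $V(v+w\pm Jh|z|,x)$. Now (14) gives (i).

Otherwise $\rho:=a/|\nabla V|\to0$, and $\nabla\rho\to0$ by the second rule. The unit vector $\xi:=\nabla V/|\nabla V|$ has a limit $c$. Since $\xi$ is bounded, the limit of $\partial_v\xi$ is zero. Let $\kappa\in[0,\infty]$ be the limit of $-\partial_v\ln\rho$. Differentiating $\nabla V=(a/\rho)\xi$ in $v$ gives

$$\rho\nabla\ln a=(\partial_v\ln a-\partial_v\ln\rho)\,\xi+\partial_v\xi.$$

If $\kappa>0$, then $\rho(v,x)$ decays at least exponentially. The left side then tends to zero at $x$, and so $\kappa=-\gamma$. Therefore $\rho\nabla\ln a\to\eta c$, where either $\eta=\gamma$, or $\eta=0$ and $\gamma<0$.

Take $h:=\rho(v,x)$. Since $\nabla\rho\to0$, we have $\rho(v,x+hz)/h\to1$ locally uniformly in $z$. It follows in turn that

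$$\frac{a(v,x+hz)}{a(v,x)}\to e^{\eta\langle c,z\rangle},\qquad\frac{h\nabla V(v,x+hz)}{a(v,x)}\to e^{\eta\langle c,z\rangle}c.$$

Integrating the second relation and using (14), we obtain (4) with limit $D_\eta(e^{\langle c,z\rangle})+e^{\eta\langle c,z\rangle}D_\gamma(s)$. This is the tilt if $\eta=\gamma$, and the shift otherwise. $\square$

**Proof of Theorem 5**

Put $\omega_n:=U(1/\alpha_n;x)$ and $a_n:=a(1/\alpha_n;x)$. Inverting the monotone functions in (4) gives, for $1+\gamma y>0$,

$$\alpha_n^{-1}\bar F(\omega_n+a_ny;x+h_nz)\to e^{\langle c,z\rangle}\lambda_\gamma(y) \tag{15}$$

locally uniformly in $z$.

Divide the numerator of $\hat S_n(\omega_n+a_ny,u)$ by $nh_n^q\alpha_n$. By (15), its mean tends to $g(x)\lambda_\gamma(y)m_K(c-u)$, and its variance is $O(1/(nh_n^q\alpha_n))$. The denominator, divided by $nh_n^q$, tends to $g(x)$ in probability. Hence

$$\alpha_n^{-1}\hat S_n(\omega_n+a_ny,u)\xrightarrow{\mathbb P}\lambda_\gamma(y)\,m_K(c-u).$$

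The left side is convex in $u$, so the convergence is uniform on compact sets of $u$ (Pollard, 1991, convexity lemma). As $K$ is symmetric, the right side has its unique minimum $\lambda_\gamma(y)$ at $u=c$. By convexity, the infimum of the left side over $\mathbb R^q$ converges to $\lambda_\gamma(y)$ in probability.

Both $\hat S_n(y,0)$ and $\inf_u\hat S_n(y,u)$ are non-increasing in $y$. Therefore

$$\frac{\hat Q_n-\omega_n}{a_n}\xrightarrow{\mathbb P}D_\gamma(m_K(c)),\qquad\frac{\tilde Q_n-\omega_n}{a_n}\xrightarrow{\mathbb P}0.$$

The theorem follows from (15) with $z=0$ and monotonicity. $\square$
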